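\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Hit}{Hit}
\allowdisplaybreaks

\begin{document}
\title{Existence of Monge solutions in multi-marginal optimal transport: quadratic costs that admit no Borel criterion on smooth marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which absolutely continuous marginals admit a Monge solution in the multi-marginal optimal transport problem when the cost is not twisted on splitting sets. For an open class of quadratic costs on $(\R^n)^m$, $n\geq 2$, $m\geq 3$, which we call flexible, we prove that the tuples of smooth, compactly supported densities admitting a Monge solution form a complete analytic set. Thus no Borel condition on the marginals is necessary and sufficient. If the cost also has algebraic coefficients, the same question for piecewise constant densities with algebraic data is $\Sigma^1_1$-complete. For the three-marginal cost $-(x_1\cdot x_2+x_1\cdot x_3+x_2\cdot Ax_3)$ with $A$ non-symmetric we obtain a dichotomy: either $A+A^T\geq0$, and the solution is unique and of Monge type whenever the first marginal is absolutely continuous, or the cost is flexible. For $n\geq2$ the class also contains the cyclic quadratic cost with five or more marginals, and the pairwise quadratic cost on every connected graph that is not distance-hereditary.
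\end{abstract}

\section{INTRODUCTION}
Fix compactly supported Borel probability measures $\mu_1,\ldots,\mu_m$ on $\R^n$ and a continuous cost $c$ on $(\R^n)^m$. Write $\Pi(\mu_1,\ldots,\mu_m)$ for the set of probability measures on $(\R^n)^m$ with these marginals. The multi-marginal Kantorovich problem is
\begin{equation}\label{KP}
\min\Big\{\int c(x_1,\ldots,x_m)\,d\gamma \;:\; \gamma\in\Pi(\mu_1,\ldots,\mu_m)\Big\},\tag{KP}
\end{equation}
and the Monge problem is its restriction to plans induced by maps,
\begin{equation}\label{MP}
\inf\Big\{\int c(x_1,T_2x_1,\ldots,T_mx_1)\,d\mu_1 \;:\; (T_i)_\sharp\mu_1=\mu_i,\ 2\leq i\leq m\Big\}.\tag{MP}
\end{equation}
By a \emph{Monge solution} we mean a minimizer in \eqref{KP} that is concentrated on a graph over $x_1$. If $\mu_1$ has no atoms, the two problems have the same value (apply \cite{Pratelli} to $\mu_1$ and the law of $(x_2,\ldots,x_m)$ under an optimal plan). A Monge solution then exists exactly when the infimum in \eqref{MP} is attained.

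For the cost $\sum_{i<j}|x_i-x_j|^2$, absolute continuity of $\mu_1$ guarantees a unique solution, of Monge type. This is due to Brenier \cite{Brenier} for $m=2$ and to Gangbo and \'Swi\c{e}ch \cite{GS} for all $m$. Kim and Pass \cite{KimPass} reached the same conclusion for every cost that is twisted on splitting sets. Pass and Vargas-Jim\'enez \cite{PV} showed that a weaker twist condition suffices if more of the marginals are absolutely continuous. Their condition covers the cyclic cost $\sum_{i\in\Z/m\Z}|x_i-x_{i+1}|^2$ with $m=4$ \cite{PVcyc} and the pairwise quadratic costs of many other graphs \cite{PVgraph}. Beyond these classes, solutions can be non-unique and high dimensional \cite{CN,PassLocal}, as happens for the cyclic cost when $m\geq5$ \cite{PVcyc}. There are also absolutely continuous marginals with no Monge solution, for the repulsive harmonic cost \cite{GKR} and for the Coulomb cost \cite{OAI}.

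These results leave open how far the exchange made in \cite{PV}, of assumptions on the cost for assumptions on the marginals, can be taken. For a cost that fails every twist condition, some marginals may admit a Monge solution while others do not, and one would like a condition that tells them apart. We show that for a large class of quadratic costs no such condition exists, in a precise sense, even when all the marginals have smooth densities.

We call a quadratic cost \emph{flexible} if it has quadratic splitting functions whose contact set is a subspace $L$ of dimension $n+1$, such that $L$ projects onto every factor and the kernels of these projections do not lie in one plane (Definition \ref{def:flex}). This requires $n\geq2$ and $m\geq3$. Our main result (Theorem \ref{main}) has two parts.
\begin{itemize}
\item For a flexible cost, the $m$-tuples of $C^\infty$ densities, supported in given balls, that admit a Monge solution form a \emph{complete analytic} set. This set is not Borel. Hence no countable combination of inequalities between continuous functionals of the densities is equivalent to existence.
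\item If the cost also has algebraic coefficients, existence for piecewise constant densities, given by finitely many algebraic numbers, is \emph{$\Sigma^1_1$-complete}. It is therefore undecidable, and in fact lies beyond every level of the arithmetical hierarchy.
\end{itemize}
In both cases the complexity is the largest possible for a statement of the form ``there is an optimal map''. For the marginals used in the proof, the value of \eqref{KP}, an optimal plan and a dual solution are all explicit. Their supports are disconnected.

Flexible costs are plentiful when $n\geq2$. With three marginals and invertible mixed Hessians, a quadratic cost can be put in the form $-(x_1\cdot x_2+x_1\cdot x_3+x_2\cdot Ax_3)$. For non-symmetric $A$ there are only two possibilities (Proposition \ref{three}). If $A+A^T\geq0$, absolute continuity of $\mu_1$ gives a unique Monge solution, essentially by \cite{PassMonge}. Otherwise the cost is flexible. For general $m$, flexible costs form an open set, and a quadratic cost with independent Gaussian coefficients is flexible with probability at least $1-2^{-\lfloor m/3\rfloor}$ (Proposition \ref{generic}). The cyclic cost is flexible for all $m\geq5$, and so is the pairwise quadratic cost of each connected graph that is not distance-hereditary (Proposition \ref{graphs}).

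The proof turns finitely many linear equations between translates of unknown functions into a transport problem. Regularity of the marginals is the main obstacle. Since they have full dimensional supports, nothing obvious keeps an optimal plan on the finitely many graphs that encode the equations. We confine it there with a second family of potentials, whose sum vanishes exactly on these graphs within the relevant part of $L$. The assumption on the kernels allows these potentials to coexist with irrational translations between the graphs, and ergodicity of the translations produces the complexity.

Several ideas come from elsewhere. Ruling out a classification by proving analytic completeness follows Foreman, Rudolph and Weiss \cite{FRW}. The finite counterparts of our encoding are the universality of three-way transportation polytopes \cite{DO} and the hardness of discrete tomography \cite{GGP}, and our glued tori are modelled on those of Holyer \cite{Holyer}. For $n=2$ and $m=3$, the constraints on $L$ are those of the $(3,2)$-problem of \cite{GKZ}. The parity obstruction for irrational rotations was used for measurable matchings by Laczkovich \cite{Lacz}. Simulating computations by local rules goes back to Berger \cite{Berger} and, at the level $\Sigma^1_1$, to Harel \cite{Harel}; the passage from Boolean rules to linear equations in signs resembles a step in \cite{GT}. Within optimal transport, the closest results we know concern the value of the problem, which can be NP-hard to compute \cite{AB} and, for Borel costs, can be a non-Borel function of the marginals \cite{Toneian}.

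Section 2 contains the definitions and the lemmas that carry out the encoding. The main theorem is stated and proved in Section 3. Section 4 gives examples of flexible costs.

\section{Preliminaries}
Terms that depend on a single variable do not affect the minimizers, so we write a quadratic cost as
\begin{equation}\label{cost}
c(x)=-\sum_{i<j}x_i\cdot A_{ij}x_j ,
\end{equation}
with $n\times n$ matrices $A_{ij}$, and we set $A_{ji}=A_{ij}^T$ and $\pi_i(x)=x_i$. Recall from \cite{KimPass} that $u_1,\ldots,u_m$ are \emph{splitting functions} for a set $S$ if $\sum_iu_i(x_i)\leq c(x)$ everywhere, with equality on $S$. Given symmetric matrices $H=(H_1,\ldots,H_m)$, put
$$Q_H(x)=\sum_{i=1}^m x_i\cdot H_ix_i+2c(x).$$
If $Q_H\geq0$, then $u_i(x_i)=-\frac12x_i\cdot H_ix_i$ are splitting functions for the subspace $\{Q_H=0\}$.

\begin{definition}\label{def:flex}
The cost \eqref{cost} is \emph{flexible} if there is $H$ with $Q_H\geq0$ such that
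\begin{enumerate}
\item $L=\{Q_H=0\}$ has dimension $n+1$, and $\pi_i(L)=\R^n$ for every $i$;
\item the lines $\ell_i=L\cap\ker\pi_i$, $1\leq i\leq m$, are not contained in a plane.
\end{enumerate}
We then call $L$ a \emph{flexible subspace} for $c$.
\end{definition}

Flexibility is unaffected by permuting the variables or by invertible linear changes of each variable. A flexible cost fails the twist condition of \cite{PV} for every choice of regular marginals, since the $u_i$ are smooth while $x_1$ and $D_{x_1}c$ are constant along $\ell_1$.

\begin{remark}\label{coords}
We use the following coordinates on $L$. Relabel $x_2,\ldots,x_m$ so that $\ell_1,\ell_2,\ell_3$ are linearly independent and $\ell_1,\ldots,\ell_r$ are the distinct lines among the $\ell_i$. Choose a linear form $h$ on $L$ that vanishes on no $\ell_i$, and let $e_i\in\ell_i$ satisfy $h(e_i)=1$. Each $\pi_i$ maps $L_0=\ker h$ bijectively onto $\R^n$. Let $W\cong\R^{n-2}$ be a complement in $L_0$ of the plane spanned by $e_1-e_3$ and $e_2-e_3$. Every point of $L$ is uniquely of the form
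$$y_1e_1+y_2e_2+y_3e_3+w,\qquad w\in W,$$
and $h=y_1+y_2+y_3$. For $i\leq3$, a function on $L$ that does not depend on $y_i$ is a function of $x_i$. We identify $z=(t,w)\in\R^2\times\R^{n-2}$ with the point $t_1(e_1-e_3)+t_2(e_2-e_3)+w$ of $L_0$.
\end{remark}

We also need two standard notions. A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product with another Polish space. It is \emph{complete analytic} if moreover every analytic subset of the Cantor space is its preimage under a continuous map; such a set is not Borel. A \emph{tree} is a set of finite sequences of natural numbers that is closed under initial segments. In the space of trees, with the product topology, those with an infinite branch form a complete analytic set \cite[Theorem 27.1]{Kechris}.

A set of integers is $\Sigma^1_1$ if it can be defined by a formula ``there is $f:\mathbb N\to\mathbb N$ such that \ldots'' in which the remaining condition is arithmetical, that is, has only quantifiers over integers. It is \emph{$\Sigma^1_1$-complete} if moreover every $\Sigma^1_1$ set is its preimage under a computable map; such a set is not arithmetical. By Kleene's normal form, every $\Sigma^1_1$ set equals $\{e: \mathcal T_e\text{ has an infinite branch}\}$ for a uniformly decidable family of trees $\mathcal T_e$ \cite[Chapter 16]{Rogers}.

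\subsection{Local rules on the torus}
Let $\T=\R/\Z$, $\alpha=\sqrt2$, $\va=(\alpha,0)$ and $\vb=(0,\alpha)$. Subsets of $\T$ and $\T^2$ are measurable and are identified if they differ by a null set. By ergodicity of irrational rotations, a subset of $\T^2$ invariant under $\va$ has the form $\T\times Y'$, and one invariant under $\vb$ has the form $Z'\times\T$.

\begin{definition}
A \emph{rule system} has finitely many unknown sets $Z_j\subseteq\T^2$ and finitely many rules. A \emph{rule} consists of an open set $U\subseteq(0,1)^2$, called its \emph{domain}, and a finite Boolean combination of statements ``$t+\tau\in Z_j$'' with $\tau\in\Z\va+\Z\vb$. The system is \emph{solvable} if the sets can be chosen so that each rule holds for almost every $t$ in its domain. When no domain is mentioned, it is $(0,1)^2$.
\end{definition}

Inclusion, disjointness and invariance under $\va$ or $\vb$ are rules. The next lemma shows that a rule can also force a set to have positive measure. Given sets $Y$ and $C$, let $\Hit(Y,C)$ be the following condition on a new unknown $P$:
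$$\text{if } t\in Y\setminus C, \text{ then exactly one of } t,\ t+\va \text{ belongs to } P.$$

\begin{lemma}\label{parity}
Let $Y=\T\times Y'$. Some set $P$ satisfies $\Hit(Y,C)$ almost everywhere if and only if the slice $\{t_1:(t_1,t_2)\in C\}$ has positive measure for almost every $t_2\in Y'$.
\end{lemma}
\begin{proof}
If these slices have positive measure, then by ergodicity $\min\{l\geq0:t+l\va\in C\}$ is finite for almost every $t\in Y$. Let $P$ be the set where it is even. Conversely, if the slice at a typical $t_2\in Y'$ is null, then rotation by $\alpha$ exchanges the corresponding slice of $P$ with its complement. That slice has measure $1/2$ and is invariant under rotation by $2\alpha$, which is impossible.
\end{proof}

\begin{lemma}\label{trees}
List the finite sequences of natural numbers as $s_0=\emptyset,s_1,\ldots$, and put $I_j=(2^{-j-1},2^{-j})$. For a tree $\mathcal T$, write $j\to k$ if $s_k\in\mathcal T$ and $s_k$ extends $s_j$ by one entry. Let $U_{\mathcal T}$ be the union of the rectangles $I_k\times I_j$ for which $j\to k$ fails. There is a rule system, depending on $\mathcal T$ only through one domain, equal to $U_{\mathcal T}$, that is solvable if and only if $\mathcal T$ has an infinite branch.
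\end{lemma}
\begin{proof}
Take unknowns $Y$, invariant under $\va$, and $Z$, invariant under $\vb$. On the domain $\bigcup_jI_j\times I_j$ require $t\in Y\Leftrightarrow t\in Z$, and on $I_0\times I_0$ require $t\in Y$. These rules say precisely that
$$Y=\T\times\bigcup_{j\in J}I_j,\qquad Z=\bigcup_{j\in J}I_j\times\T$$
for some set of indices $J$ containing $0$. Now impose $\Hit(Y,Z\setminus U_{\mathcal T})$. This amounts to two rules with the same unknown $P$, one for $t\in Y\setminus Z$ and one for $t\in Y$ on the domain $U_{\mathcal T}$. By Lemma \ref{parity}, they can be satisfied if and only if for every $j\in J$ there is $k\in J$ with $j\to k$. Such a set $J$ exists if and only if $\mathcal T$ has an infinite branch.
\end{proof}

For the effective statement there can be no complicated domain, so the unknown sets must themselves carry out a computation.

\begin{lemma}\label{programs}
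Let $\mathcal E$ be a $\Sigma^1_1$ set. From an integer $e$ one can compute a rule system, all of whose domains are $(0,1)^2$, that is solvable if and only if $e\in\mathcal E$.
\end{lemma}
\begin{proof}
\emph{Step 1: programs.} A \emph{program} has a finite set of states $\mathcal Q$, an initial state $q_0$, and finitely many instructions $(q,q',\mathcal R)$. Here $q,q'\in\mathcal Q$, and $\mathcal R$ is one of the following relations between positive integers $j,k$, for some integer $p\geq2$:
\begin{equation}\label{relations}
k=pj;\qquad j=pk;\qquad k=j\text{ and }p\nmid j;\qquad k/j\in\{1,1+p,1+2p,\ldots\}.
\end{equation}
The instruction allows a step from the \emph{configuration} $(q,j)$ to $(q',k)$ whenever $\mathcal R$ holds. A \emph{run} is a sequence of allowed steps starting at $(q_0,1)$.

Store the registers of a register machine as the exponents in $j$ of the first few primes, as in \cite{Minsky}. The first three relations give increments, decrements and zero tests. In the fourth, let $p$ be the product of the odd primes in use. By the Chinese remainder theorem it adds an arbitrary natural number to the exponent of $2$, and it leaves the other registers unchanged. This is a random assignment in the sense of \cite{AP}. So from $e$ we can compute a program that guesses a sequence entry by entry and stops as soon as the sequence leaves the tree $\mathcal T_e$. It has an infinite run if and only if $e\in\mathcal E$.

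\emph{Step 2: automata.} Consider deterministic finite automata that start at the origin of the rectangle $\{0,\ldots,k\}\times\{0,\ldots,j\}$, take steps in $\{-1,0,1\}^2$, and see only whether their position is on a vertical side and whether it is on a horizontal side. Each relation in \eqref{relations} is decided by such an automaton, which stays in the rectangle and always stops.

For $k=pj$, repeat a block of $p-1$ steps $(1,0)$ and one step $(1,1)$. Stop on reaching the right or top side, and accept if both are reached at once. The relation $j=pk$ is symmetric. For the third relation, follow the diagonal and count the steps modulo $p$. For the fourth, move diagonally to the right, bouncing between the horizontal sides and counting the crossings modulo $p$. Accept if the right side is reached at a corner with count $1$.

\emph{Step 3: the rules.} For $q\in\mathcal Q\cup\{*\}$ take pairwise disjoint unknowns $Z_q=Z_q'\times\T$ invariant under $\vb$, and pairwise disjoint unknowns $Y_q=\T\times Y_q'$ invariant under $\va$. Denote their unions by $Z=Z'\times\T$ and $Y=\T\times Y'$. For $q\in\mathcal Q$, say that $t_1\in Z'_q$ \emph{carries} $(q,k)$ if $k$ is the least positive integer with $t_1+k\alpha\in Z'$. This number is finite almost everywhere, by recurrence. Define the configuration carried by $t_2\in Y_q'$ in the same way, using $Y'$. If $t_2$ carries $(q,j)$ and $t_1$ carries $(q',k)$, then the points
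$$t+l\va+l'\vb,\qquad 0\leq l\leq k,\quad 0\leq l'\leq j,$$
form a copy of the rectangle of Step 2. Its vertical sides are its points in $Z$, and its horizontal sides are its points in $Y$.

For each instruction $\iota=(q,q',\mathcal R)$, take an unknown $C_\iota\subseteq Y_q\cap Z_{q'}$, and an unknown $W_{\iota,s}$ for each state $s$ of the automaton for $\mathcal R$. Require $C_\iota\subseteq W_{\iota,\mathrm{start}}$ and $W_{\iota,\mathrm{reject}}=\emptyset$. Require also that if $t\in W_{\iota,s}$, and the automaton in state $s$, on seeing whether $t\in Z$ and whether $t\in Y$, takes the step $(l,l')$ and enters the state $s'$, then $t+l\va+l'\vb\in W_{\iota,s'}$. Such sets $W_{\iota,s}$ exist if and only if, for almost every $t\in C_\iota$, the instruction $\iota$ allows the step from the configuration carried by $t_2$ to that carried by $t_1$. Indeed, $W_{\iota,s}$ must contain the positions visited in state $s$ by walks starting in $C_\iota$, and it can be taken equal to the set of these positions.

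Impose $\Hit(\bigcup_{q\in\mathcal Q}Y_q,\bigcup_\iota C_\iota)$. Then add a second copy of the sets $C_\iota$, $W_{\iota,s}$ and of all the rules involving them, with the two coordinates interchanged and with $Y_q$ and $Z_q$ interchanged. Finally, impose $\Hit(\T^2,\{t\in Z_{q_0}:t+\va\in Z\})$.

\emph{Step 4: a solution gives an infinite run.} Let $J_Z$ and $J_Y$ be the sets of configurations carried by subsets of positive measure of $Z'$ and of $Y'$. By Lemma \ref{parity} and the last rule, $(q_0,1)\in J_Z$. There are only countably many configurations. So Lemma \ref{parity} and Fubini's theorem show that every element of $J_Y$ has a successor in $J_Z$, and that every element of $J_Z$ has a successor in $J_Y$. This gives an infinite run.

\emph{Step 5: an infinite run gives a solution.} Let $(q_i,j_i)_{i\geq0}$ be an infinite run. Choose arcs $O_i\subseteq\T$ so short that the arcs $O_i+l\alpha$, $0\leq l\leq j_i$, are disjoint for each fixed $i$, and with lengths decreasing so fast that $\sum_{i'>i}(j_i+j_{i'}+1)|O_{i'}|<|O_i|$. Then
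$$G_i=O_i\setminus\bigcup_{i'>i}\ \bigcup_{l=-j_i}^{j_{i'}}(O_{i'}+l\alpha)$$
has positive measure, and all the sets $G_i+l\alpha$, $i\geq0$, $0\leq l\leq j_i$, are disjoint. Put
$$Z_q'=Y_q'=\bigcup_{i:\,q_i=q}G_i\quad(q\in\mathcal Q),\qquad Z_*'=Y_*'=\bigcup_i(G_i+j_i\alpha).$$
The points of $G_i$ carry $(q_i,j_i)$. Let $C_\iota$ be the union of the sets $G_{i+1}\times G_i$ over the steps $i$ allowed by $\iota$, and use the transposed sets in the second copy. By Step 3 and Lemma \ref{parity}, the remaining unknowns can be chosen so that all the rules hold.
\end{proof}

\subsection{Sign systems}
Marginal constraints are linear, so we now replace Boolean rules by linear equations.

\begin{definition}
A \emph{sign system} consists of a finite set $V$, an integer $N\geq1$, \emph{coefficients} $a_{kv}\in\{-1,0,1\}$ and \emph{shifts} $\tau_{kv}\in\R^2$ for $1\leq k\leq N$ and $v\in V$, and \emph{weights} $\rho_v:\R^2\to[0,\infty)$. The weights are bounded, Borel and compactly supported, and not all of them vanish almost everywhere. A \emph{solution} is a family of measurable functions $g_v$ on $\R^2$ such that, almost everywhere,
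\begin{equation}\label{sign}
|g_v|\leq\rho_v\quad(v\in V),\qquad\qquad \sum_{v\in V}a_{kv}\,g_v(t-\tau_{kv})=0\quad(1\leq k\leq N).
\end{equation}
It is \emph{saturated} if $|g_v|=\rho_v$ almost everywhere for every $v$.
\end{definition}

\begin{lemma}\label{linear}
Consider a rule system. For $U$ equal to $(0,1)^2$, to $(0,2)^2$, or to one of its domains, let $\omega_U\geq0$ be a bounded Borel function on $\R^2$ with $\{\omega_U>0\}=U$. There is a sign system that has a saturated solution if and only if the rule system is solvable. Its weights are finite sums of translates of the $\omega_U$. Its coefficients, its shifts and these translations have entries in $\mathbb Q(\sqrt2)$, can be computed from the rules, and do not depend on the shapes of the domains.
\end{lemma}
\begin{proof}
Represent $Z_j$ by the periodic function $\zeta_j=2\cdot1_{Z_j}-1$. In conjunctive normal form, each rule becomes a list of clauses, each saying that at least one of several terms $\pm\zeta_j(t+\tau)$ equals $1$. Introduce a further unknown sign $\zeta_0$, and replace each clause by the condition that its terms together with $-\zeta_0(t)$ are \emph{not all equal}. Require also that $\zeta_0(t)$ and $-\zeta_0(t+\va)$ are not equal, and likewise for $\vb$. This forces $\zeta_0$ to be constant. The new conditions are invariant under reversing all signs, so they are solvable if and only if the old ones are. By periodicity we may take every $\tau$ in $[0,1)^2$.

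Let $g,g'$ be distinct unknowns of a sign system, with weights $\rho,\rho'$. To \emph{tie} $\pm g(\cdot+\tau)$ to $g'$ means to add a new unknown $g''$, with weight $\rho(\cdot+\tau)+\rho'$, and the equation
$$\pm g(t+\tau)+g'(t)-g''(t)=0.$$
Given saturated $g$ and $g'$, a saturated $g''$ exists if and only if $\pm g(t+\tau)$ and $g'(t)$ have the same sign almost everywhere that both are nonzero.

For each $\zeta_j$ take two unknowns $g_j,g_j'$ with weight $\omega_{(0,2)^2}$, and tie each of $g_j$, $g_j(\cdot+(1,0))$ and $g_j(\cdot+(0,1))$ to $g_j'$. For saturated solutions, this says that $g_j=g_j'=\omega_{(0,2)^2}\,\zeta_j$ for a periodic sign $\zeta_j$.

For a condition that $l\geq2$ terms $\pm\zeta_j(t+\tau)$ are not all equal on $U$, take $2l-2$ new unknowns with weight $\omega_U$ and require their sum to vanish. Tie the corresponding functions $\pm g_j(\cdot+\tau)$ to the first $l$ of them, one to each; note that $U+\tau\subseteq(0,2)^2$. Now $l$ signs can be completed by $l-2$ further signs to a zero sum exactly when they are not all equal. This proves the lemma.
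\end{proof}

\subsection{From sign systems to marginals}
In this subsection $c$ is flexible, and we use the notation of Remark \ref{coords}. We first place a finite grid in $L$ so that its projections have no accidental coincidences.

\begin{lemma}\label{place}
Let $S_1,\ldots,S_r$ be finite sets and let $R>0$. There are functions $\lambda_j:S_j\to\Z$ with the following properties. For $\sigma\in\prod_jS_j$, put $\Phi(\sigma)=\sum_j\lambda_j(\sigma_j)e_j$, and let $B_i(\sigma)\subseteq\R^n$ be the closed ball of radius $R$ about $\pi_i\Phi(\sigma)$, $1\leq i\leq r$. Then:
\begin{enumerate}
\item $B_i(\sigma)$ and $B_i(\sigma')$ coincide if $\sigma$ and $\sigma'$ agree outside the $i$-th entry, and are disjoint otherwise.
\item If $x\in L$ and $x_i\in B_i(\sigma^i)$ for $1\leq i\leq r$, then there is a single $\sigma$ that agrees with each $\sigma^i$ outside the $i$-th entry.
\end{enumerate}
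\end{lemma}
\begin{proof}
For $i,j\leq r$ we have $\pi_ie_j=0$ if and only if $i=j$. So if $\sigma$ and $\sigma'$ differ outside the $i$-th entry, the equation $\pi_i\Phi(\sigma)=\pi_i\Phi(\sigma')$ defines a proper subspace of the space of real parameters $\lambda$.

Next fix $\sigma^1,\ldots,\sigma^r$. The parameters $\lambda$ for which the linear system
\begin{equation}\label{concur}
\pi_ix=\pi_i\Phi(\sigma^i),\qquad1\leq i\leq r,
\end{equation}
has a solution $x\in L$ form a subspace. Suppose it is the whole space. Take $\lambda$ equal to $1$ at a single element $s\in S_j$ and to $0$ elsewhere. The $j$-th equation gives $x=\theta e_j$, and for $i\neq j$ the $i$-th equation gives $\theta=1$ if $\sigma^i_j=s$ and $\theta=0$ otherwise. Hence $\sigma^i_j$ does not depend on $i\neq j$, and a common $\sigma$ exists.

Choose an integer vector $\lambda$ outside the finitely many proper subspaces found above. Then the centres that should differ do differ. Moreover, whenever no common $\sigma$ exists, the right-hand side of \eqref{concur} has positive distance from the range of $(\pi_1,\ldots,\pi_r)|_L$. Multiplying $\lambda$ by a large integer gives both assertions.
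\end{proof}

\begin{proposition}\label{realize}
Let $c$ be flexible and let $\mathcal S$ be a sign system. Let $\chi\geq0$ be a bounded, compactly supported Borel function on $\R^{n-2}$ with positive integral ($\chi=1$ if $n=2$). There are absolutely continuous, compactly supported marginals that admit a Monge solution if and only if $\mathcal S$ has a saturated solution.

Up to a common normalizing constant, their densities are finite sums of terms $|\det\Lambda|\,(\rho_v\otimes\chi)\circ\Lambda$, where the $\Lambda$ are affine bijections of $\R^n$. These bijections depend only on $L$, on the coefficients and shifts of $\mathcal S$, and on a bound for the supports of $\chi$ and of the weights.
\end{proposition}
\begin{proof}
\emph{Step 1: a complex of squares.} For each $v\in V$ take a copy of the square grid on the torus $(\Z/4N\Z)^2$. Colour its vertices black and white alternately. Give its faces the signs $\pm$ as on a chessboard, its horizontal edges the sign $+$, and its vertical edges the sign $-$. Every face has two black and two white vertices, and all four black--white pairs are edges of that face.

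For each $k$ take a $4$-cycle $C_k$ with alternately coloured vertices and one marked edge. Whenever $a_{kv}\neq0$, remove from the torus $v$ the face with lower left corner $(4k,0)$, and identify its boundary with $C_k$. Do so respecting colours, and so that the marked edge has sign $a_{kv}$ in the torus $v$. No edge joins the boundaries of two different removed faces. So an edge is determined by its endpoints, and is of one of two kinds.
\begin{itemize}
\item A \emph{private} edge has an endpoint on no $C_k$. It belongs to one torus and lies on two of its remaining faces, which have opposite signs.
\item An edge of $C_k$ lies on exactly one remaining face of each torus $v$ with $a_{kv}\neq0$.
\end{itemize}
The remaining faces of each torus are connected to one another through private edges.

Let $S_1$, $S_2$, $S_3$ be the sets of black vertices, white vertices and remaining faces of the whole complex, and let $S_j=\{1,-1\}$ for $4\leq j\leq r$. A \emph{site} is a tuple $\sigma=(p,q,s,\sigma_4,\ldots,\sigma_r)\in\prod_jS_j$ such that $pq$ is an edge of $s$. Let $v(\sigma)$ be the torus containing $s$. Let $\sg(\sigma)$ be the product of $\sigma_4\cdots\sigma_r$ with the signs of $pq$ and $s$ in that torus.

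An \emph{$i$-row} is a maximal set of sites that agree outside the $i$-th entry. Call a row \emph{ordinary} if $i\neq3$, or if $i=3$ and its edge $pq$ is private. An ordinary row consists of two sites of opposite sign in the same torus, and any two sites of one torus are joined by a chain of ordinary rows. A $3$-row over an edge of $C_k$ contains one site from each torus $v$ with $a_{kv}\neq0$. The sign of this site is $\pm a_{kv}$, where the choice of $\pm$ is the same throughout the row.

\emph{Step 2: the marginals.} For a vertex $p$ of the torus $v$, of either colour, let $(\xi_v(p),\eta_v(p))$ equal $\tau_{kv}$ if $p\in C_k$, and $(0,0)$ if $p$ lies on no $C_k$. For a site $\sigma=(p,q,s,\ldots)$ with $v=v(\sigma)$, define $J_\sigma:L_0\to L$ by
$$J_\sigma(z)=\Phi(\sigma)+\xi_v(p)\,e_1+\eta_v(q)\,e_2+z .$$
Here $\Phi$ comes from Lemma \ref{place}, applied with an $R$ that bounds all the vectors $\pi_i(\xi_v(p)e_1+\eta_v(q)e_2+z)$ for $z$ in the support of $\rho_v\otimes\chi$. Put $\hat\rho_v=\kappa\,\rho_v\otimes\chi$ and
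$$\gamma_0=\sum_{\text{sites }\sigma}(J_\sigma)_\sharp\big(\hat\rho_{v(\sigma)}\,dz\big),\qquad \mu_i=(\pi_i)_\sharp\gamma_0\quad(1\leq i\leq m),$$
where the constant $\kappa$ makes $\gamma_0$ a probability measure. Each $\pi_iJ_\sigma$ is an affine bijection onto $\R^n$, so the densities have the stated form.

On $\Pi(\mu_1,\ldots,\mu_m)$ the integrals of $Q_H$ and $2c$ differ by a constant. Since $Q_H\geq0$ and $\gamma_0(L)=1$, the optimal plans are exactly the elements of $\Pi(\mu_1,\ldots,\mu_m)$ concentrated on $L$.

\emph{Step 3: optimal plans stay near the sites.} For a site $\sigma$, let
$$D_\sigma=\{x\in L: x_i\in B_i(\sigma)\text{ for }1\leq i\leq r\}.$$
These compact sets are pairwise disjoint, and $J_\sigma$ maps the support of $\hat\rho_{v(\sigma)}$ into $D_\sigma$. Let $\gamma$ be optimal. For $\gamma$-almost every $x$ there are sites $\sigma^i$ with $x_i\in B_i(\sigma^i)$, $1\leq i\leq r$. Lemma \ref{place} gives a common $\sigma=(p,q,s,\ldots)$. Since $\sigma^1$ is a site, $q$ is a vertex of $s$. Since $\sigma^2$ is a site, so is $p$. Hence $\sigma$ is a site, and $\gamma$ is concentrated on $D=\bigcup_\sigma D_\sigma$.

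\emph{Step 4: optimal plans lie on the hyperplanes $J_\sigma(L_0)$.} For $x\in D_\sigma$, with $\sigma=(p,q,s,\ldots)$ and $v=v(\sigma)$, let $(y_1,y_2,y_3,w)$ be the coordinates of $x-\Phi(\sigma)$, and put
$$\Psi(x)=\big((y_1-\xi_v(p))+(y_2-\eta_v(q))+y_3\big)^2 .$$
On $D_\sigma$ this function vanishes exactly at the points of $J_\sigma(L_0)$. We claim that
\begin{equation}\label{second}
\Psi(x)=\phi_1(x_1)+\phi_2(x_2)+\phi_3(x_3)\qquad\text{on }D,
\end{equation}
where each $\phi_i$ is a polynomial on each of the balls $B_i(\sigma)$. By part 1 of Lemma \ref{place}, for $x\in D$:
\begin{itemize}
\item $x_1$ determines $q$, $s$, $v$, $y_2$ and $y_3$;
\item $x_2$ determines $p$, $s$, $v$, $y_1$ and $y_3$;
\item $x_3$ determines $p$, $q$, $y_1$ and $y_2$, and it determines $v$ if $pq$ is private.
\end{itemize}
When the square is expanded, every term is a function of $x_1$ or of $x_2$, except for the product of the first two summands. To treat this product, consider
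$$\Theta=(y_1-\xi_v(p))(y_2-\eta_v(q))+\xi_v(q)\,(y_2-\eta_v(q))+\eta_v(p)\,y_1 .$$
The second term is a function of $x_1$, and the third is a function of $x_2$. If $pq$ is private, then $x_3$ determines every quantity in $\Theta$. If $pq$ is an edge of some $C_k$, then $\xi_v(p)=\xi_v(q)$ and $\eta_v(p)=\eta_v(q)$, so $\Theta=y_1y_2$ whatever $v$ is. Thus $\Theta$ is a function of $x_3$, which proves \eqref{second}.

It follows that $\int\Psi\,d\gamma=\int\Psi\,d\gamma_0=0$. So the restriction of $\gamma$ to $D_\sigma$ is concentrated on $J_\sigma(L_0)$. Its first marginal is at most $\mu_1$, so it has a density in the variable $z$. We may therefore write
\begin{equation}\label{plans}
\gamma=\sum_\sigma(J_\sigma)_\sharp\Big(\big(\hat\rho_{v(\sigma)}+\sg(\sigma)\,g_\sigma\big)\,dz\Big),
\end{equation}
where the term indexed by $\sigma$ is the restriction of $\gamma$ to $D_\sigma$.

\emph{Step 5: the marginal constraints.} For $i\leq r$, different $i$-rows have disjoint balls, so the $i$-th constraint splits into one equation for each $i$-row. For an ordinary $i$-row $\{\sigma,\sigma'\}$, the difference $J_\sigma-J_{\sigma'}$ is a constant vector in $\ell_i$, and the equation reads $g_\sigma=g_{\sigma'}$. Thus $g_\sigma=g_v$ depends only on $v=v(\sigma)$. For a $3$-row over an edge of $C_k$ we have
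$$\pi_3J_\sigma(t,w)=\pi_3\Phi(\sigma)+\pi_3(t+\tau_{kv},w),$$
and $\pi_3\Phi(\sigma)$ is constant along the row. The equation of this row is
\begin{equation}\label{rows}
\sum_va_{kv}\,g_v(t-\tau_{kv},w)=0 .
\end{equation}
For $i>r$, the map $\pi_i|_L$ has the same kernel as some $\pi_j|_L$ with $j\leq r$, so it gives no new constraint. Each torus has sites of both signs, so the terms of \eqref{plans} are nonnegative exactly when $|g_v|\leq\hat\rho_v$. Conversely, any family with $|g_v|\leq\hat\rho_v$ that satisfies \eqref{rows} defines through \eqref{plans} a plan on $L$ with the right marginals, hence an optimal plan.

Finally, let $\{\sigma,\sigma'\}$ be a $1$-row in the torus $v$. The plan \eqref{plans} divides the mass at $\pi_1J_\sigma(z)$ between the two distinct points $J_\sigma(z)$ and $J_{\sigma'}(z)$, in proportion to $\hat\rho_v(z)\pm g_v(z)$. So it is a Monge solution if and only if $|g_v|=\hat\rho_v$ almost everywhere for all $v$. A saturated solution of $\mathcal S$, multiplied by $\kappa\chi(w)$, is such a family. Conversely, by Fubini's theorem, such a family gives a saturated solution of $\mathcal S$ on fixing a typical $w$ with $\chi(w)>0$ and dividing by $\kappa\chi(w)$.
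\end{proof}

\begin{remark}
For $n=2$ the proof gives an affine bijection between all solutions of \eqref{sign} and all solutions of \eqref{KP}, under which the saturated solutions correspond to the Monge solutions.
\end{remark}

\section{Existence in the Monge Problem}
Fix closed balls $K_1,\ldots,K_m\subseteq\R^n$ of positive radius. Let $\mathcal D$ be the set of $m$-tuples of $C^\infty$ probability densities on $\R^n$, the $i$-th of which is supported in $K_i$. With the topology of uniform convergence of all derivatives, $\mathcal D$ is a Polish space.

A \emph{step density} is a probability density of the form $\sum_l\theta_l1_{P_l}$, where the sum is finite, the $\theta_l$ are positive algebraic numbers, and the $P_l$ are parallelepipeds with algebraic vertices. A tuple of step densities is described by finitely many integers, and we code it by one.

\begin{theorem}\label{main}
Let $c$ be a flexible quadratic cost on $(\R^n)^m$.
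\begin{enumerate}
\item[(a)] The set of tuples in $\mathcal D$ that admit a Monge solution is complete analytic. In particular, it is not Borel.
\item[(b)] If the coefficients of $c$ are algebraic, the set of codes of $m$-tuples of step densities that admit a Monge solution is $\Sigma^1_1$-complete. In particular, it is neither decidable nor arithmetical.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $K$ be a product of balls containing the supports of the marginals. In case (b) it can be computed from the code. Describe a probability measure $\gamma$ on $K$ by its sequence of moments. We have the following equivalences.
\begin{itemize}
\item A sequence arises in this way if and only if each finite part of it can be approximated arbitrarily well by the moments of finitely supported probability measures on $K$ with rational data.
\item The measure $\gamma$ has the right marginals if and only if its moments in each single variable are the right ones.
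\item By Kantorovich duality \cite{Kellerer} and polynomial approximation, $\gamma$ is optimal if and only if $\inf\int(c-\sum_iu_i)\,d\gamma=0$, where the $u_i$ range over rational polynomials with $\sum_iu_i\leq c$ on $K$.
\item Since polynomials are dense in $L^2(\mu_1)$, the measure $\gamma$ is concentrated on a graph over $x_1$ if and only if
\begin{equation}\label{delta}
\Delta(\gamma):=\inf_T\int|x-T(x_1)|^2\,d\gamma=0,
\end{equation}
where $T:\R^n\to(\R^n)^m$ ranges over rational polynomial maps.
\end{itemize}
Each condition involves only countably many inequalities between moments, so it is Borel. In case (b) it is arithmetical in the code and the moment sequence. Projecting away the moment sequence shows that the set in (a) is analytic and the set in (b) is $\Sigma^1_1$.

\emph{Completeness in (a).} With the notation of Lemma \ref{trees}, choose smooth functions $\beta_{jk}\geq0$ that are positive exactly on $I_k\times I_j$ and satisfy $\|\beta_{jk}\|_{C^{j+k}}\leq2^{-j-k}$. For a tree $\mathcal T$, let $\omega_{U_{\mathcal T}}$ be the sum of those $\beta_{jk}$ for which $j\to k$ fails. This function is smooth and is positive exactly on $U_{\mathcal T}$. It depends continuously on $\mathcal T$ in the $C^\infty$ topology, because the presence of each term depends only on whether $s_k\in\mathcal T$.

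Choose smooth functions $\omega_U$ for the other open sets, and a smooth $\chi$, all independent of $\mathcal T$. Apply Lemma \ref{trees}, Lemma \ref{linear} and Proposition \ref{realize}. The coefficients, the shifts and the bound on the supports do not depend on $\mathcal T$, so neither do the maps $\Lambda$. We obtain smooth densities, supported in a fixed ball and continuous in $\mathcal T$, that admit a Monge solution if and only if $\mathcal T$ has an infinite branch.

A common dilation of all the variables, followed by a translation of each, changes $c$ only by a positive factor and by terms in one variable. So we may assume that these tuples lie in $\mathcal D$. Thus the set of trees with an infinite branch is a continuous preimage of the set in (a), which is therefore complete.

\emph{Completeness in (b).} Definition \ref{def:flex} is a first order condition in the ordered field $\R$. By Tarski's theorem we can fix $H$, and the data in Remark \ref{coords}, with algebraic entries. Let $\mathcal E$ be a $\Sigma^1_1$ set. Given $e$, apply Lemma \ref{programs}, then Lemma \ref{linear} with $\omega_U=1_U$, and then Proposition \ref{realize} with $\chi$ the indicator of the unit cube. The integers $\lambda_j(s)$ of Lemma \ref{place} can be found by search, since their required properties are first order and hence decidable. The result is a tuple of step densities, computed from $e$, that admits a Monge solution if and only if $e\in\mathcal E$.
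\end{proof}

\begin{remark}
The twist conditions of \cite{KimPass,PV} prove that \emph{every} optimal plan is of Monge type. This stronger property is always Borel. Indeed, the function $\Delta$ in \eqref{delta} is upper semicontinuous, so the tuples in $\mathcal D$ having an optimal plan with $\Delta\geq1/l$ form a closed set for each $l$. The complexity in Theorem \ref{main} therefore comes entirely from marginals for which \eqref{KP} has more than one solution.
\end{remark}

\begin{remark}
Under the assumptions of (b), some step densities admit a Monge solution but no computable one. Here a map is computable if an algorithm approximates it in $L^2(\mu_1)$, to any requested accuracy, by rational polynomial maps. The existence of such an algorithm for some Monge solution is an arithmetical property of the code, so it cannot be equivalent to the existence of a Monge solution.
\end{remark}

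\section{Examples}
We begin with three marginals. If $A_{12}$ and $A_{13}$ are invertible, linear changes of $x_2$ and $x_3$ bring \eqref{cost} to the form
\begin{equation}\label{normal}
c(x_1,x_2,x_3)=-(x_1\cdot x_2+x_1\cdot x_3+x_2\cdot Ax_3),\qquad A=A_{21}^{-1}A_{23}A_{13}^{-1}.
\end{equation}
Part 1 of the next proposition is \cite[Example 4.2]{PassMonge} when $A+A^T>0$. The semidefinite case follows from the exchange argument used in \cite[Proposition 4.2]{PV}, which we include for completeness.

\begin{proposition}[Three marginals]\label{three}
Let $c$ be given by \eqref{normal}.
\begin{enumerate}
\item If $A+A^T\geq0$, then \eqref{KP} has a unique solution, and it is of Monge type, for all compactly supported marginals with $\mu_1$ absolutely continuous.
\item If $A+A^T$ has a negative eigenvalue and $A\neq A^T$, then $c$ is flexible.
\end{enumerate}
\end{proposition}
\begin{proof}
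1. By duality, there are Lipschitz splitting functions $u_i$, defined on balls containing the supports in their interiors, whose contact set carries every optimal plan \cite[Theorem 2.1]{PassMonge}. Fix $x_1$ at which $u_1$ is differentiable. Every contact point over $x_1$ satisfies $x_2+x_3=-Du_1(x_1)$. So any two of them can be written as $(x_1,x_2,x_3)$ and $(x_1,x_2+d,x_3-d)$. Exchanging their third coordinates changes the sum of their costs by $-d\cdot Ad\leq0$, and does not change the sum of the values of the $u_i$. Hence $(x_1,x_2,x_3-d)$ is also a contact point, and $d=0$. All optimal plans therefore lie on the same graph.

2. The set $\{d:d\cdot Ad<0\}$ is open and nonempty, so it contains a vector $d$ with $Ad\neq A^Td$. Choose symmetric matrices with $H_2d=-Ad$ and $H_3d=-A^Td$. The form
$$Q'(x_2,x_3)=x_2\cdot H_2x_2+x_3\cdot H_3x_3-2x_2\cdot Ax_3$$
has $(d,-d)$ in its kernel, and $Q'(sd,s'd)=-(d\cdot Ad)(s+s')^2$. Add to $H_2$ and $H_3$ a large multiple of the orthogonal projection onto $d^\perp$. Then $Q'\geq0$, with kernel exactly $\R(d,-d)$, and the matrices $B_2=H_2+A^T$ and $B_3=H_3+A$ have rank at least $n-1$. Since $B_2^Td=B_3^Td=0$, both have range $d^\perp$.

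For each $x_1$, the function $Q'(x_2,x_3)-2x_1\cdot(x_2+x_3)$ is constant along $(d,-d)$, and attains its minimum on a line. The minimum value is a quadratic form in $x_1$; define $x_1\cdot H_1x_1$ to be its negative. Then $Q_H\geq0$, its zero set $L$ has dimension $n+1$, and $\pi_1(L)=\R^n$. The first order conditions read
$$x_1=H_2x_2-Ax_3=H_3x_3-A^Tx_2,$$
so we may identify $L$ with $\{(x_2,x_3):B_2x_2=B_3x_3\}$. As $B_2$ and $B_3$ have the same range, $\pi_2$ and $\pi_3$ are onto. Moreover,
$$\ell_1=\R(d,-d),\qquad\ell_2=\{0\}\times\ker B_3,\qquad\ell_3=\ker B_2\times\{0\}.$$
These lines are independent, because $B_2d=A^Td-Ad\neq0$.
\end{proof}

\begin{example}
Let $F$ be the rotation of $\R^2$ by an angle $\theta$, and consider
$$c=|x_1-x_2|^2+|x_2-x_3|^2+|x_3-Fx_1|^2 .$$
This is the three-marginal case of the costs in \cite{PVcyc}, which come from the time discretization of the incompressible Euler equation. Up to a positive factor it reduces to \eqref{normal} with $A=F$. For $|\theta|\leq\pi/2$, absolute continuity of $\mu_1$ gives a unique Monge solution. For $\pi/2<|\theta|<\pi$, no Borel condition on smooth marginals characterizes existence.
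\end{example}

To treat more marginals, we add one variable at a time.

\begin{lemma}\label{extend}
Let $L=\{Q_H=0\}$ be a flexible subspace for a cost $c$ on $(\R^n)^m$.
\begin{enumerate}
\item If $Q$ is a quadratic form close to $Q_H$, there are symmetric matrices $D_i$ such that $Q+\sum_ix_i\cdot D_ix_i$ is nonnegative, with a kernel of dimension $n+1$ that tends to $L$ as $Q\to Q_H$.
\item Let $B:(\R^n)^m\to\R^n$ be linear, with $B(L)=\R^n$. Then $c(x)-x_{m+1}\cdot Bx$ is flexible. For small $\varepsilon>0$ it has a flexible subspace $\{(x,\varepsilon Bx):x\in L_\varepsilon\}$, where $L_\varepsilon\to L$ as $\varepsilon\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A form near $Q_H$ is positive definite on $L^\perp$. Minimizing it along $L^\perp$ gives a quadratic form on $L$, its Schur complement. This depends smoothly on the form and vanishes at $Q_H$, and its derivative at $Q_H$ is restriction to $L$. Every quadratic monomial in the coordinates $(y_1,y_2,y_3,w)$ of Remark \ref{coords} omits one of $y_1,y_2,y_3$. Hence every quadratic form on $L$ is the restriction of some $\sum_ix_i\cdot D_ix_i$. By the implicit function theorem, small matrices $D_i$ can be chosen so that the Schur complement of $Q+\sum_ix_i\cdot D_ix_i$ vanishes. This gives the assertion.

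2. Take $H_{m+1}=\varepsilon^{-1}I$. The resulting form is
$$Q_H(x)-\varepsilon|Bx|^2+\varepsilon^{-1}|x_{m+1}-\varepsilon Bx|^2 .$$
Apply part 1 to $Q_H(x)-\varepsilon|Bx|^2$, and call the kernel $L_\varepsilon$. Surjectivity of the $\pi_i$ and of $B$, and independence of three of the lines $\ell_i$, are open conditions, so they persist for small $\varepsilon$.
\end{proof}

\begin{proposition}[Typical quadratic costs]\label{generic}
Let $n\geq2$ and $m\geq3$. The flexible costs form an open set of coefficients in \eqref{cost}. If the terms of $c$ involving only three given variables form a flexible cost, then $c$ is flexible for almost every choice of the other coefficients. If the entries of the $A_{ij}$, $i<j$, are independent standard Gaussian variables, then $c$ is flexible with probability at least $1-2^{-\lfloor m/3\rfloor}$.
\end{proposition}
\begin{proof}
Openness follows from part 1 of Lemma \ref{extend}. Let $L$ be a flexible subspace for the terms in $x_1,x_2,x_3$. For almost every choice of the other coefficients, each map $\sum_{i\leq3}A_{ji}\pi_i$ with $j\geq4$ sends $L$ onto $\R^n$. Add $x_4,\ldots,x_m$ in turn, using part 2 of the lemma. At each stage the flexible subspace can be kept as close to $L\times\{0\}$ as we wish, so the surjectivity needed at the later stages is preserved.

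In the Gaussian case, the matrix $A$ attached by \eqref{normal} to a triple of variables is almost surely well defined, and neither symmetric nor skew-symmetric. It has the same law as $-A$. By Proposition \ref{three}, each triple is flexible with probability at least $1/2$. Disjoint triples are independent, and the last assertion follows from the second one and Fubini's theorem.
\end{proof}

We turn to the costs of \cite{PVgraph}. For a simple graph $G$ on $\{1,\ldots,m\}$, let
$$c_G(x)=-\sum_{\{i,j\}\in E(G)}x_i\cdot x_j ,$$
which has the same minimizers as $\sum_{\{i,j\}\in E(G)}|x_i-x_j|^2$. The \emph{house} is a $5$-cycle with one chord. The \emph{gem} is a $5$-cycle with two chords from the same vertex. The \emph{domino} is a $6$-cycle with a chord between opposite vertices. By \cite{BM}, a connected graph fails to be distance-hereditary exactly when it has an induced house, gem, domino, or cycle of length at least $5$.

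\begin{proposition}[Costs given by graphs]\label{graphs}
Let $n\geq2$, and let $G$ be a connected graph with an induced house, gem, domino, or cycle of length at least $5$. Then $c_G$ is flexible. In particular, both parts of Theorem \ref{main} apply to the cyclic cost $\sum_{i\in\Z/m\Z}|x_i-x_{i+1}|^2$ for every $m\geq5$.
\end{proposition}
\begin{proof}
It is enough to treat $n=2$. For $n>2$, we add to $Q_H$ the form $\sum_{\{i,j\}\in E(G)}|x_i'-x_j'|^2$ in the remaining coordinates $x_i'\in\R^{n-2}$. Its kernel is the diagonal, and the lines $\ell_i$ are unchanged.

Call $G$ \emph{good} if $c_G$ has a flexible subspace $L$ and there is a linear map $\iota:\R^2\to L$ such that every $\pi_i\iota$ has positive definite symmetric part. Any nonempty sum of the matrices $\pi_i\iota$ then has the same property, and so is invertible. Two operations preserve goodness.
\begin{itemize}
\item \emph{Adding a vertex with at least one neighbour.} Apply part 2 of Lemma \ref{extend}, with $B$ the sum of the $\pi_i$ over the neighbours. Perturb $\iota$ slightly to a map $\iota_\varepsilon$ into $L_\varepsilon$, and use $(\iota_\varepsilon,\varepsilon B\iota_\varepsilon)$.
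\item \emph{Subdividing an edge $\{i,j\}$.} Add $|x_{m+1}-x_i-x_j|^2$ to $Q_H$. This cancels the term $-2x_i\cdot x_j$ and creates the two new edges. On the new kernel, $x_{m+1}=x_i+x_j$.
\end{itemize}
Longer cycles are subdivisions of the $5$-cycle, and the domino is a subdivision of the house. Since $G$ is connected, it remains to show that the $5$-cycle, the house and the gem are good.

Start from the cost $-(x_1\cdot P_-x_2+x_1\cdot P_+x_3+x_2\cdot x_3)$, where
$$P_\pm=\begin{pmatrix}1&\pm2\\ \pm2&5\end{pmatrix},$$
and take
$$H_1=\begin{pmatrix}2&0\\0&43\end{pmatrix},\qquad H_2=\begin{pmatrix}2&-2\\-2&3\end{pmatrix},\qquad H_3=\begin{pmatrix}2&2\\2&3\end{pmatrix}.$$
By direct substitution, the kernel of the matrix of $Q_H$ contains the vectors
\begin{equation}\label{kernel}
x_1=(a,\,2s),\qquad x_2=(a+6s+2b,\ 11s+b),\qquad x_3=(a-6s+2b,\ 11s-b)
\end{equation}
for all $(a,s,b)\in\R^3$. On the complementary subspace where $x_1=0$, $x_2=(p,q)$ and $x_3=(u,0)$, we have $Q_H=2p^2-4pq+3q^2-2pu+2u^2$. The leading principal minors of this form are $2,2,1$. So $Q_H\geq0$, and its kernel is given by \eqref{kernel}. In the coordinates $(a,s,b)$, the lines $\ell_1,\ell_2,\ell_3$ are spanned by $(0,0,1)$, $(16,1,-11)$ and $(-16,1,11)$, which are independent.

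Let $\delta_\pm\in\{0,1\}$, and let $\lambda$ be so large that $M_\pm=\lambda P_\pm-\delta_\pm I$ are positive definite. Consider the nonnegative form
$$Q_H(\lambda x_1,x_2,x_3)+\big|M_-^{-1/2}x_4-M_-^{1/2}(x_1+x_2)\big|^2+\big|M_+^{-1/2}x_5-M_+^{1/2}(x_1+x_3)\big|^2 .$$
Its mixed terms are those of $2c_G$, where $G$ is the cycle $1,4,2,3,5$, with the chord $\{1,2\}$ if $\delta_-=1$ and the chord $\{1,3\}$ if $\delta_+=1$. This covers our three graphs. Its kernel is given by \eqref{kernel}, with $x_1$ divided by $\lambda$, and with $x_4=M_-(x_1+x_2)$ and $x_5=M_+(x_1+x_3)$. Let $\iota(\xi_1,\xi_2)$ be the point with $(a,s,b)=(\xi_1,\xi_2/8,0)$. Then
$$\lambda\,\pi_1\iota=\begin{pmatrix}1&0\\0&1/4\end{pmatrix},\qquad \pi_2\iota=\begin{pmatrix}1&3/4\\0&11/8\end{pmatrix},\qquad \pi_3\iota=\begin{pmatrix}1&-3/4\\0&11/8\end{pmatrix},$$
and, as $\lambda\to\infty$,
$$\lambda^{-1}\pi_4\iota\to\begin{pmatrix}1&-2\\-2&43/8\end{pmatrix},\qquad \lambda^{-1}\pi_5\iota\to\begin{pmatrix}1&2\\2&43/8\end{pmatrix}.$$
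All five matrices have positive definite symmetric part. For large $\lambda$, every $\pi_i$ is therefore onto, and $G$ is good.
\end{proof}

\begin{remark}
Our results do not cover $n=1$, or the cost \eqref{normal} when $A$ is symmetric with a negative eigenvalue. The latter case includes the repulsive harmonic cost $|x_1+x_2+x_3|^2$. We also do not know whether part (a) of Theorem \ref{main} remains true for densities that are bounded below on convex supports.
\end{remark}

\end{document}
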